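# The Exact Worst Case of Greedy Diversification for Queries with m Intents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm IA-SELECT of Agrawal, Gollapudi, Halverson and Ieong achieves a fraction $1-1/e$ of the best possible probability of satisfying a user. We determine how far this guarantee can be improved when a query has at most $m$ categories. Over all page lengths, intent distributions and quality values in $[0,1]$, the worst-case ratio of the algorithm is exactly $1-(1-1/m)^m$, for every $m$. The main tool is a measure of the diversity of a page, which we call breadth. For all $b\le k$, we find the exact worst-case ratio of the algorithm against pages of $k$ documents and breadth at most $b$, and construct instances that approach it. We also show that limiting the categories of each document has a weaker effect. For every $r\ge2$, the bound $1-(1-1/r)^r$ known for binary qualities and $r$ categories per document fails for graded qualities.

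**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** Result diversification, greedy algorithm, tight bounds

## 1. INTRODUCTION

An ambiguous query often has only a few meanings that matter. Someone who types **Mercury** probably wants the planet, the metal or the singer, and the search engine has ten positions in which to serve these three groups. Several documents can then be spent on each meaning, and each will satisfy only some of its readers.

Agrawal *et al* [1] model this situation by a distribution over categories and a quality value for each document in each category. They prove that their greedy algorithm, IA-SELECT, is optimal if every document has a single category. In all other cases their guarantee is $1-1/e$, which comes from submodularity and is the same for two intents as for two thousand.

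Write
$$\rho_j=1-(1-1/j)^j .$$
The classical refinement of $1-1/e$ is $\rho_k$, where $k$ is the page length [11]. We prove that $k$ can be replaced by the number $m$ of categories of the query, and that no larger constant holds for all page lengths. On a page of ten results, the guarantee rises from $0.651$ to $0.75$ for two intents and to $0.703$ for three.

The difficulty lies in pages with $k>m$. With binary qualities this case is trivial, since $m$ greedy steps cover everything that can be covered. With graded qualities all $k$ documents matter. Our starting point is that at most $m$ documents of a page can be the best for some category, and the others overlap with a better document wherever they are useful. We determine exactly how much this overlap helps the algorithm, which settles all $m\ge3$. Two categories need a separate argument, in which a smallest counterexample is shortened from both ends.

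Our examples limit the guarantees of IA-SELECT. They are not hardness results for other algorithms.

## 2. RELATED WORK

Cornuéjols, Fisher and Nemhauser [5] and Nemhauser, Wolsey and Fisher [11] establish the tight ratio $\rho_k$ for greedy selection. The example in Lemma 1 is the standard one, written with graded qualities. Our contribution is that no longer page gives a worse example with the same number of categories.

Conforti and Cornuéjols [4] improve the greedy bound for functions of curvature below one. The objective studied here can have curvature one with a single category, so their result gives no improvement in terms of $m$.

The closest work is that of Badanidiyuru, Kleinberg and Lee [2]. They prove the ratio $\rho_r$ for maximum coverage with covering multiplicity $r$, and in particular for sets of size at most $r$. A graded instance can be expanded into a coverage instance, but its multiplicity can then be $k$ even for one category. Their theorem therefore does not imply ours. We also show that their bound for small sets does not extend to graded qualities.

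Liu, Chen and Yan [10] study ideal rankings for novelty metrics. They give exact algorithms when each document serves one intent, and a linear program that certifies the quality of a ranking on a given instance. We seek a bound that holds for all instances with a given number of intents.

Hill and Kertz [6] analyze the prophet inequality for identically distributed variables through a recurrence, and Kertz [9] describes its limiting constant, about $0.745$, by an integral equation. The same integral appears in our estimates, and the shared categories in our layered instances resemble their extremal distributions. Our use of multipliers with a matching instance follows the factor-revealing method of Jain *et al* [8].

## 3. DIVERSIFICATION WITH FEW INTENTS

We first fix notation and give the example to be matched. We then introduce breadth and use it to analyze IA-SELECT. The proofs are in the Appendix.

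### 3.1 Preliminaries

Fix a query $q$ and a finite pool of at least $k$ documents. Write $p_c$ for the probability $P(c|q)$ of category $c$, and $V_c(d)\in[0,1]$ for the quality $V(d|q,c)$. The objective of [1] is
$$f(T)=\sum_c p_c\Big(1-\prod_{d\in T}(1-V_c(d))\Big).$$
Scaling does not affect ratios, so we allow any weights $p_c\ge0$. The function $f$ is monotone and submodular. We write $f(T|S)=f(S\cup T)-f(S)$, and call a set of $k$ documents a *page*.

IA-SELECT chooses distinct documents $d_1,\dots,d_k$. With $S_t=\{d_1,\dots,d_t\}$, the document $d_t$ maximizes $f(d|S_{t-1})$ among those not yet chosen. Put $S=S_k$ and $g_t=f(d_t|S_{t-1})$. Submodularity gives $g_1\ge\dots\ge g_k\ge0$. All our guarantees and examples hold for every rule for breaking ties.

### 3.2 Problem Formulation

We ask for the infimum of $f(S)/f(O)$ over all $k$, all instances with at most $m$ categories, and all pages $O$ from the same pool with $f(O)>0$.

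In analyses of maximum coverage one usually makes $S$ and $O$ disjoint by duplicating sets. That step is unavailable here, because a second copy of a document gives the user a second chance of being satisfied. Our proofs handle common documents directly.

### 3.3 A Bad Example

**LEMMA 1.** *For every $m\ge2$, there are instances with $m$ categories and $k=m$ on which the ratio of IA-SELECT is arbitrarily close to $\rho_m$.*

### 3.4 Breadth

Suppose that each category orders the documents of $O$ by nonincreasing quality. A *leader* of $T\subseteq O$ is a document that comes first within $T$ for some category.

**DEFINITION 1 (BREADTH).** *A page $O$ has breadth at most $b$ if these orders can be chosen so that every subset of $O$ has at most $b$ leaders.*

The name is borrowed from lattice theory. A page of documents with identical quality values has breadth one. Every page has breadth at most $\min(m,k)$.

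For $n\ge1$ and $\eta\ge0$, let
$$u_n(\eta)=\sup_{0<y<1}\frac{1-\eta-y}{n\,(y^{-1/n}-1)},$$
and let $u_0=0$. Given $1\le b\le k$, put $n=k-b$ and
$$W(\eta)=b(1-\eta)+n\,u_n(\eta).$$

**LEMMA 2.** *There is a unique $\beta=\beta(b,k)\ge0$ for which the system*
$$W(\eta_t)-W(\eta_{t-1})+\eta_t=\beta\quad(1\le t\le k),\qquad \eta_0=1,\quad\eta_k=0\tag{1}$$
*has a nonnegative solution. This solution is strictly decreasing. Moreover $\beta\ge1$, strictly if $k\ge2$, and $\beta(k,k)=1/\rho_k$.*

**THEOREM 1.** *Let $1\le b\le k$, and allow any number of categories. The infimum of $f(S)/f(O)$ over all instances and all pages $O$ of breadth at most $b$ is exactly $1/\beta(b,k)$.*

### 3.5 Analysis of IA-SELECT

For a fixed breadth of at least three, the shortest page is the worst.

**LEMMA 3.** *If $3\le b<k$, then $\beta(b,k)<1/\rho_b$.*

The proof uses the integral
$$K(\beta)=\int_0^1\frac{du}{\beta-1+u-u\ln u}.$$
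The root of $K(\beta)=1$ is about $1.341$ [9]. This is slightly above $4/3$, so the same estimates cannot give the ratio $3/4$. For that case we work with the two categories themselves.

**LEMMA 4.** *With at most two categories, $f(S)\ge\frac34f(O)$ for every $k$ and every page $O$.*

Together these statements give our main result.

**THEOREM 2.** *For every $m\ge1$, the worst-case approximation ratio of IA-SELECT over all page lengths and all queries with at most $m$ categories is exactly $1-(1-1/m)^m$.*

For long pages we also obtain a bound that depends only on $m/k$.

**COROLLARY 1.** *Let the query have at most $m\le k$ categories, and put $\mu=m/k$. The ratio of IA-SELECT is at least $1/\beta_\mu$, where $\beta_\mu>1$ solves*
$$\mu\ln\frac{\beta}{\beta-1}+(1-\mu)K(\beta)=1 .$$

This bound tends to $0.745\ldots$ as $m/k\to0$. We do not claim that it is tight, since the instances behind Theorem 1 use many categories.

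### 3.6 Few Categories per Document

The optimality theorem of [1] limits the categories of each document. One might expect it to extend to the ratio $\rho_r$ for $r$ categories per document, as it does for binary qualities [2]. It does not.

**THEOREM 3.** *For every $r\ge2$, there is an instance in which each document has positive quality in at most $r$ categories and the ratio of IA-SELECT is strictly below $\rho_r$.*

### 3.7 Illustration of the Construction

We describe the instance of Theorem 1 for $b=2$ and $k=3$. Here $W(\eta)=3-\eta-2\sqrt\eta$ on $[0,1]$, and (1) gives $\beta\approx1.3255$.

The page $O$ consists of one specialist and two identical generalists. Each layer in Table 1 has a private category, which the specialist satisfies surely, and a shared category served by the generalists. Two decoy documents satisfy all of layer 1 and all of layer 2, respectively.

**Table 1: A worst case for breadth two and three results**

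| Layer | Private weight | Shared weight | Generalist quality |
|---|---|---|---|
| 1 | 0.456 | 0.544 | 0.837 |
| 2 | 0.187 | 0.357 | 0.525 |
| 3 | 0.357 | $0.357/\varepsilon$ | $\varepsilon$ |

The first decoy ties with every member of $O$ at marginal utility $1$. Once it is chosen, the second decoy ties with them at $0.544$. A small perturbation makes the decoys win both ties, and the last step gains $0.357$. Thus $f(S)\approx1.901$, while $f(O)\approx2.520$ for small $\varepsilon$.

## 4. PERFORMANCE METRICS

Theorem 2 applies to every prefix of the greedy ordering, so it extends to metrics that favor early positions. For discounts $w_1\ge\dots\ge w_k\ge w_{k+1}=0$ and an ordering $\pi$, let
$$M(\pi)=\sum_{t=1}^k w_t\,f(\pi_t\,|\,\pi_1,\dots,\pi_{t-1})=\sum_{t=1}^k(w_t-w_{t+1})\,f(\pi_1,\dots,\pi_t).$$
With $w_t=1/t$ this is ERR-IA [7], which for binary qualities is the MRR-IA of [1]. With equal weights, qualities in $\{0,\alpha\}$ and logarithmic discounts, it is proportional to $\alpha$-DCG [3]. Applying Theorem 2 to each term of the second sum gives the following.

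**COROLLARY 2.** *Suppose the query has at most $m$ categories and IA-SELECT is run with the weights and qualities that define $M$. Then its ordering scores at least $\rho_m\max_\pi M(\pi)$.*

By Lemma 1, no larger constant holds for all discounts. A particular discount may admit a larger one.

## 5. CONCLUSIONS

We found the exact worst case of IA-SELECT for every number of intents, and against every breadth and length of a competing page. Two exact ratios remain undetermined. One is the ratio for a fixed pair $k>m\ge2$, for which we give only guarantees. The other is the ratio for $r\ge2$ categories per document, which lies in $[1-1/e,\rho_r)$ by Theorem 3.

## APPENDIX

## A. PROOFS FOR SECTION 3

### Proof of Lemma 1

Give each category weight $1/m$ and one document of quality $1$ that serves no other category. These $m$ documents have value $1$. Add $m$ documents of quality $(1+\varepsilon)/m$ in every category. While only added documents are chosen, the unsatisfied weights of the categories stay equal, so the next added document is strictly preferred. The algorithm ends with value $1-(1-(1+\varepsilon)/m)^m$, which tends to $\rho_m$ as $\varepsilon\to0$. ∎

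### Proof of Lemma 2

Let $n\ge1$. We have $n(y^{-1/n}-1)\ge\ln(1/y)\ge1-y$ and $1-\eta-y\le(1-\eta)(1-y)$. Together with the limits $y\to0$ and $y\to1$, this gives
$$0\le u_n(\eta)\le\max(1-\eta,0),\qquad u_n(0)=1 .$$
As a finite-valued supremum of decreasing affine functions, $u_n$ is nonincreasing, convex and lower semicontinuous. It is therefore continuous on $[0,\infty)$.

So for every $n\ge0$, the function $W$ is a continuous decreasing bijection from $[0,\infty)$ to $(-\infty,k]$. Also $W(1)=0$, and $W(\eta)+\eta$ is nonincreasing.

Solve (1) backwards from $\eta_k=0$ by
$$\eta_{t-1}=W^{-1}\big(W(\eta_t)+\eta_t-\beta\big).$$
The right side is continuous, nondecreasing in $\eta_t$ and strictly increasing in $\beta$. Hence $\eta_0$ increases continuously and strictly from $0$ to $\infty$ with $\beta$, and exactly one $\beta$ gives $\eta_0=1$.

For this $\beta$ we have $\eta_{k-1}>\eta_k$, and monotonicity gives $\eta_{t-1}\ge\eta_t$ for all $t$. Summing (1) yields
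$$W(\eta_j)+\sum_{i=1}^j\eta_i=j\beta\qquad(0\le j\le k).\tag{2}$$
Taking $j=k$ shows that $\beta\ge1$, strictly if $k\ge2$. Thus $\beta-\eta_t>0$ for all $t\ge1$, and (1) shows that the sequence decreases strictly.

If $b=k$, then (1) reads $\beta-\eta_{t-1}=(1-1/k)(\beta-\eta_t)$, so $\beta=1/\rho_k$. ∎

### Proof of Theorem 1

We first prove an inequality for a single category.

**CLAIM.** *Let $\eta\in[0,1]$. Take finitely many numbers $v_o\in[0,1]$, of which at most $n$ are unmarked and, if there are any numbers, a largest one is marked. Put $x_o=1-\eta$ for marked $o$ and $x_o=u_n(\eta)$ otherwise. Then*
$$L:=1-\prod_o(1-v_o)-\sum_o x_ov_o\le\eta .$$

The empty case is trivial. Suppose next that only a largest number $v$ is marked. Let sums and products range over the unmarked numbers, and put $y=\prod(1-v_o)$. Then
$$L-\eta=(1-v)(1-\eta-y)-u_n(\eta)\sum v_o .$$
This is nonpositive if $v=1$ or $y=1$. Otherwise $0<y<1$. Pad the unmarked numbers with zeros until there are $n$ of them. By the AM–GM inequality,
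$$\frac{\sum v_o}{1-v}\ge\sum\Big(\frac1{1-v_o}-1\Big)\ge n(y^{-1/n}-1),$$
and the definition of $u_n$ gives $L\le\eta$.

Now add the other marked numbers one at a time. Let $\phi\ge L$ be the current value of $1-\prod_o(1-v_o)$. Adding $v'$ changes $L$ to
$$L+v'(\eta-\phi)\le L+v'(\eta-L)\le\eta .$$
This proves the claim.

**The guarantee.** Let $O$ have breadth at most $b$. Put $O_t=O\setminus S_t$ and $j(t)=|S_t\setminus O|$.

List the documents of $O$ by the first time $t$ at which they are leaders of $O_t$, placing last those that never are. At time $t$, mark the first $\min(b,|O_t|)$ members of $O_t$ in this list. A leader remains a leader until it is selected, so the leaders of $O_t$ precede its other members in the list. Hence all leaders are marked. A marked document stays marked until it is selected, and at most $n$ members of $O_t$ are unmarked.

For $o\in O$, define
$$x_o(t)=\begin{cases}1&\text{if }o\in S_t,\\ 1-\eta_{j(t)}&\text{if }o\in O_t\text{ is marked},\\ u_n(\eta_{j(t)})&\text{otherwise.}\end{cases}$$
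Each $x_o(t)$ starts at $0$ and is nondecreasing in $t$. Let $X_t=\sum_{o\in O}x_o(t)$ and $U_t(c)=p_c\prod_{d\in S_t}(1-V_c(d))$. Define the potential
$$\begin{aligned}\Psi_t&=f(O_t|S_t)-\sum_{o\in O_t}x_o(t)f(o|S_t)\\&=\sum_cU_t(c)\Big[1-\prod_{o\in O_t}(1-V_c(o))-\sum_{o\in O_t}x_o(t)V_c(o)\Big].\end{aligned}$$
Then $\Psi_0=f(O)$. By submodularity and the greedy rule, $\Psi_k\le(k-X_k)g_k$.

Consider step $t$. Let $\Psi'$ be $\Psi_{t-1}$ with the multipliers $x(t)$ in place of $x(t-1)$. The greedy rule gives $\Psi_{t-1}-\Psi'\le(X_t-X_{t-1})g_t$. There are two cases.

- If $d_t\notin O$, then $O_t=O_{t-1}$. Each bracket is at most $\eta_{j(t)}$ by the claim, and the weights $U(c)$ fall by a total of $g_t$. So $\Psi'-\Psi_t\le\eta_{j(t)}g_t$.
- If $d_t\in O$, its multiplier is $1$. So $\Psi'=f(O_t|S_t)-\sum_{o\in O_t}x_o(t)f(o|S_{t-1})$, which is at most $\Psi_t$ by submodularity.

Let $\kappa_t=X_t-X_{t-1}$, plus $\eta_{j(t)}$ if $d_t\notin O$, plus $k-X_k$ if $t=k$. We have shown that $f(O)\le\sum_t\kappa_tg_t$.

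For $t<k$ and $j=j(t)$, equation (2) gives
$$\sum_{s\le t}\kappa_s=X_t+\sum_{i=1}^j\eta_i\le(t-j)+W(\eta_j)+\sum_{i=1}^j\eta_i=(t-j)+j\beta\le t\beta .$$
The full sum is $k+\sum_{i=1}^{j(k)}\eta_i\le k\beta$, again by (2). The gains are nonnegative and nonincreasing, so summation by parts gives $f(O)\le\beta\sum_tg_t=\beta f(S)$.

**The matching instance.** The case $k=1$ is trivial, so let $k\ge2$. Put $\varphi(z)=1-(1-z)^{n+1}$. For $0<\eta<1$,
$$W(\eta)=(b-1)(1-\eta)+\max_{0<z\le1}\frac{\varphi(z)-\eta}{z}.\tag{3}$$
For $n=0$ the maximum is at $z=1$. For $n\ge1$, equation (3) follows by substituting $y=(1-z)^n$, and the maximum has $z<1$ because $u_n(\eta)>0$.

For $1\le t<k$, let $z_t$ attain the maximum at $\eta_t$, and put $\sigma_t=b-1+1/z_t>1$. Define
$$\ell_1=1,\qquad\delta_t=\ell_t/\sigma_t,\qquad\ell_{t+1}=\ell_t-\delta_t .$$
Finally put $\delta_k=\ell_k$ and $z_k=\varepsilon$.

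The page $O$ consists of $b-1$ specialists and $n+1$ generalists. There are $k$ layers of categories. Layer $t$ contains:

- for each specialist, a category of weight $\delta_t$ in which that specialist has quality $1$;
- one category of weight $\delta_t/z_t$ in which every generalist has quality $z_t$.

For each $t<k$, a decoy $e_t$ has quality $1$ on all of layer $t$ and on one extra category of its own, of weight $\varepsilon$. All other qualities are zero. Ordering the generalists in the same way in every category shows that $O$ has breadth at most $b$.

Once $e_1,\dots,e_{t-1}$ are chosen, each member of $O$ has marginal utility $\sum_{i\ge t}\delta_i=\ell_t$. A remaining decoy $e_i$ has marginal utility $\ell_i+\varepsilon$. So the algorithm chooses $e_1,\dots,e_{k-1}$ and then a member of $O$. As $\varepsilon\to0$, we get $f(S)\to\sum_t\ell_t$. By (3) and (1),
$$\begin{aligned}f(O)&\to\sum_{t<k}\delta_t\Big(b-1+\frac{\varphi(z_t)}{z_t}\Big)+k\ell_k\\&=\sum_{t<k}\big(\delta_tW(\eta_t)+\eta_t\ell_t\big)+\ell_kW(\eta_k)\\&=\sum_{t=1}^k\ell_t\big(W(\eta_t)-W(\eta_{t-1})+\eta_t\big)=\beta\sum_{t=1}^k\ell_t .\qquad∎\end{aligned}$$

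### Proof of Lemma 3

Let $\beta=\beta(b,k)$ and $\theta_t=(\eta_{t-1}-\eta_t)/(\beta-\eta_t)\in(0,1)$. The product $\prod_t(1-\theta_t)$ telescopes to $1-1/\beta$.

For a continuous function $u$ that decreases from $1$ to $0$ on $[0,1]$, put
$$I(u)=\int_0^1\frac{-du(\eta)}{\beta-\eta}=\frac1\beta+\int_0^1\frac{u(\eta)\,d\eta}{(\beta-\eta)^2}.$$
Divide $W(\eta_t)-W(\eta_{t-1})=\beta-\eta_t$ by its right side and sum over $t$. Since $1/(\beta-\eta)$ increases with $\eta$,
$$k\le b\sum_t\theta_t+n\,I(u_n).\tag{4}$$

**Bounding the integral.** On $[0,1]$ we have $u_1(\eta)=(1-\sqrt\eta)^2$. Let
$$u_\infty(\eta)=\sup_{0<y<1}\frac{1-\eta-y}{\ln(1/y)} .$$
This is the inverse of $u\mapsto1-u+u\ln u$, because $1-y+u\ln y$ is largest at $y=u$. Hence $I(u_\infty)=K(\beta)$.

The function $1/(e^s-1)-1/s$ increases for $s>0$, as its derivative is $s^{-2}-(2\sinh(s/2))^{-2}$. Comparing its values at $s/n$ and $s=\ln(1/y)$ gives
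$$\frac1{y^{-1/n}-1}\le\frac1{y^{-1}-1}+\frac{n-1}{\ln(1/y)} .$$
Therefore $nu_n\le u_1+(n-1)u_\infty$, and $nI(u_n)\le I(u_1)+(n-1)K(\beta)$.

Suppose for contradiction that $\beta\ge1/\rho_b$. Then $\beta\ge1/\rho_3=27/19$. Both $I(u_1)$ and $K$ decrease with $\beta$. At $\beta=27/19$,
$$I(u_1)=\frac1{\sqrt\beta}\ln\frac{\sqrt\beta+1}{\sqrt\beta-1}-\ln\frac\beta{\beta-1}<0.83 .$$

The integrand of $K(27/19)$ is the reciprocal of a positive concave function. It is thus convex, and the trapezoid rule bounds its integral from above. At $u=(i/10)^2$, for $i=0,\dots,10$, its values are at most
$$2.375,\ 2.096,\ 1.696,\ 1.375,\ 1.144,\ 0.983,\ 0.871,\ 0.794,\ 0.743,\ 0.714,\ 0.704 .$$
These give $K(27/19)<0.925$. Hence $nI(u_n)\le n-E$, where $E=0.095+0.075n$.

**Reaching a contradiction.** By (4), $\sum_t\theta_t\ge1+E/b$. The AM–GM inequality now gives
$$\Big(1-\frac1b\Big)^b\le1-\frac1\beta\le\Big(1-\frac{1+E/b}{b+n}\Big)^{b+n}.\tag{5}$$
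We show that the last expression is strictly smaller than the first. After taking logarithms, multiplying by $b$ and expanding in power series, that statement is equivalent to
$$E>\sum_{j\ge2}\frac{b^{2-j}}{j}\left[1-\frac{(1+E/b)^j}{(1+n/b)^{j-1}}\right].\tag{6}$$

If $n\ge8$, the right side is at most $\sum_{j\ge2}3^{2-j}/j=9\ln(3/2)-3<0.65<E$.

If $n\le7$, then $E\le0.17n$, so $E(2+nx)\le n$ for $0\le x\le1/3$. By logarithmic differentiation, $(1+Ex)^j/(1+nx)^{j-1}$ is then nonincreasing on this interval for every $j\ge2$. Each term in (6) is therefore nonnegative and largest at $b=3$, and it suffices to check that case. For $b=3$ and $n=1,\dots,7$, the last expression in (5) is at most
$$0.2932,\ 0.2956,\ 0.2943,\ 0.2911,\ 0.2867,\ 0.2818,\ 0.2764 .$$
All of these are below $8/27=0.2962\ldots$ ∎

### Proof of Lemma 4

Take a counterexample $f(O)>\frac43f(S)$ with $k$ as small as possible, over all weights and all ways of breaking ties. We may assume there are exactly two categories, since weights can be zero. The guarantee $\rho_k$ shows that $k\ge3$. Put $S'=S_{k-1}$, and for $o\in O$ define the failure probabilities
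$$R_c=\prod_{d\in O}(1-V_c(d)),\qquad R_c(o)=\prod_{d\in O-o}(1-V_c(d)),\qquad F_c=\prod_{d\in S'}(1-V_c(d)).$$

**Removing the last step.** By minimality, $f(O-o)\le\frac43f(S')$. Hence
$$f(o|O-o)>\tfrac43g_k\qquad\text{for all }o\in O.\tag{7}$$

**Removing the first step.** The sequence $d_2,\dots,d_k$ is a greedy run on the pool without $d_1$, with weights $p_c(1-V_c(d_1))$. By minimality, $f(T|d_1)\le\frac43(f(S)-g_1)$ for every set $T$ of $k-1$ other documents. If $d_1\in O$, the choice $T=O-d_1$ contradicts our assumption. So $d_1\notin O$, and we may take $T=O-o$ for any $o\in O$.

Name the categories $c,c'$ so that $R_c(o)\ge R_{c'}(o)$. Then
$$\begin{aligned}\tfrac43g_1&<f(O)-f(O-o|d_1)\\&=f(o|O-o)+\sum_{a\in\{c,c'\}}p_aV_a(d_1)(1-R_a(o))\\&\le p_cV_c(o)\big(R_c(o)-R_{c'}(o)\big)+R_{c'}(o)f(o)+(1-R_{c'}(o))g_1 .\end{aligned}$$
Since $p_cV_c(o)\le f(o)\le g_1$, we obtain
$$p_cV_c(o)\big(R_c(o)-R_{c'}(o)\big)>\tfrac13g_1\qquad\text{and}\qquad R_c(o)-R_{c'}(o)>\tfrac13 .\tag{8}$$
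Call $c$ the *type* of $o$.

**A document that leads neither category.** If $|O\setminus S'|\le2$, then
$$f(O)\le f(S')+2g_k\le(1+1/k)f(S)\le\tfrac43f(S).$$
So $|O\setminus S'|\ge3$, and some $o\in O\setminus S'$ is not a leader of $O$. Call its type $A$ and the other category $B$. Put
$$x=V_A(o),\qquad y=V_B(o),\qquad r=R_A(o),\qquad s=R_B(o).$$
The leaders lie in $O-o$, so $r\le1-x$ and $s\le1-y$. In particular $rx\le r(1-r)\le\frac14$ and $sy\le\frac14$.

Combining (7) with $g_k\ge f(o|S')$ gives
$$p_Ax\big(\tfrac43F_A-r\big)<p_By\big(s-\tfrac43F_B\big).\tag{9}$$
Combining (8) with $g_1\ge p_Ax+p_By$ gives $p_Ax>0$ and $p_By<p_Ax(3r-3s-1)$. Hence
$$\tfrac43F_A-r<s(3r-3s-1)\le\frac{(3r-1)^2}{12}.$$
Since $R_A=r-rx$, it follows that
$$\tfrac43F_A-R_A<r(1-r)+\frac{(3r-1)^2}{12}=\frac13-\frac{(1-r)^2}{4}\le\frac13 .$$
Equivalently,
$$1-F_A>\tfrac34(1-R_A).\tag{10}$$

As we have a counterexample, category $B$ must satisfy $1-F_B<\frac34(1-R_B)$. Thus $\frac43F_B>\frac13+s-sy>s$, and (9) now gives $\frac43F_A<r$. Consequently
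$$p_A(1-R_A)+p_B\ge f(O)>\tfrac43f(S'+o)\ge\tfrac43p_A\big(1-F_A(1-x)\big)\ge p_A\big(\tfrac43-R_A\big),$$
so that
$$p_B>p_A/3.\tag{11}$$

**The weakest document for $A$.** Let $o'\in O$ have the least quality $v$ in category $A$. We show that it can have neither type.

Suppose $o'$ has type $A$. Let $\gamma$ be the greatest quality in category $B$ among the members of $O$. By (8),
$$0<R_A(o')-R_B(o')\le(1-v)^{k-1}-(1-\gamma)^{k-1}.$$
So $\gamma>v$, and concavity of $z\mapsto1-(1-z)^{k-1}$ bounds the right side by $1-v/\gamma$. The document attaining $\gamma$ has value at least $p_Av+p_B\gamma$. Using (8) again,
$$p_Av+p_B\gamma\le g_1<3p_Av(1-v/\gamma).$$
Hence $p_B/p_A<(v/\gamma)(2-3v/\gamma)\le\frac13$, which contradicts (11).

Suppose $o'$ has type $B$. Put $z=V_B(o')$ and $Q=R_B(o')$. Applying (8) to $o$ gives $R_A-R_B\ge r-s-rx>\frac1{12}$. Applying it to $o'$ gives
$$Qz=Q-R_B>\tfrac13+R_A-R_B>\tfrac5{12}.$$
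Therefore
$$1-R_B=z+(1-z)(1-Q)\le z+(1-z)\Big(1-\frac5{12z}\Big)\le\tfrac43z .$$
The last step is the inequality $16z^2-17z+5\ge0$, which holds because the discriminant is negative. Whether or not $o'\in S'$, we conclude from (10) that
$$f(S)\ge f(S'\cup\{o'\})\ge p_A(1-F_A)+p_Bz\ge\tfrac34f(O),$$
a contradiction. ∎

### Proof of Theorem 2

For $m=1$ the algorithm takes the $k$ documents of highest quality and is optimal. For $m=2$ the guarantee is Lemma 4.

Let $m\ge3$. If $k\le m$, Theorem 1 with $b=k$ gives the ratio $\rho_k\ge\rho_m$. If $k>m$, every page has breadth at most $m$, so Theorem 1 and Lemma 3 give a ratio of at least $1/\beta(m,k)>\rho_m$.

Lemma 1 shows that the constant cannot be increased for any $m\ge2$. ∎

### Proof of Corollary 1

The case $k=1$ is trivial. Otherwise take $b=m$ in (4). Its derivation holds for all $b\le k$ with $k\ge2$, the last term being absent when $n=0$. We have $u_n\le u_\infty$ and
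$$\sum_t\theta_t\le-\sum_t\ln(1-\theta_t)=\ln\frac\beta{\beta-1}.$$
Hence $1\le\mu\ln\frac\beta{\beta-1}+(1-\mu)K(\beta)$ at $\beta=\beta(m,k)$. The right side decreases continuously from $\infty$ to $0$ on $(1,\infty)$, so $\beta(m,k)\le\beta_\mu$. Now apply Theorem 1. ∎

### Proof of Theorem 3

Let $N$ be large, $k=rN$ and $w=2/(2r-1)$. Each of the $k$ documents of $O$ has quality $1-\varepsilon$ in a private category of weight $1$. Split $O$ into $r$ groups of size $N$. Each group shares a category of weight $w$, in which its members have quality $(1-\varepsilon)/2$.

One decoy has quality $1$ in the $r$ shared categories. Split the private categories into $N$ blocks of size $r$. For each block, add $r$ decoys of quality $1/r$ in every category of that block. All other qualities are zero, so no document has more than $r$ categories.

The first decoy has value $rw=1+w/2$ and is the unique first choice. It exhausts the shared categories. Afterwards, in a block from which $j$ decoys have been taken, a further decoy gains $(1-1/r)^j$, and a member of $O$ gains $1-\varepsilon$ times that amount. The algorithm therefore takes block decoys in rounds, and takes all but one of them.

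All $k$ block decoys together would gain $k\rho_r$, of which the omitted one accounts for $(1-1/r)^{r-1}$. Thus
$$f(S)=rw+k\rho_r-\frac{r(1-\rho_r)}{r-1}.$$
As $\varepsilon\to0$, we have $f(O)\to k+rw(1-2^{-N})$, and so
$$f(S)-\rho_rf(O)\to r(1-\rho_r)\Big(w-\frac1{r-1}\Big)+\rho_r\,rw\,2^{-N}.$$
Since $w<1/(r-1)$, this limit is negative for large $N$. ∎
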